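# Gaussian and Poisson-driven limits for semiparametric space-time quantile regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Space-time quantile regression is often applied far in the tail, to data from correlated stations. The available limit theorem for the estimator with differential roughness penalties fixes the basis and the quantile level, and treats the observations as independent. We study the undiscretised estimator near an interior point, with a level that may approach 0 or 1. We assume a polygonal domain, regular densities and design, a smooth quantile field, and two smoothing parameters of the same order that make the bias of the field negligible.

For independent data, the rescaled error converges to an explicit Gaussian field if and only if the expected number $k$ of tail observations per smoothing window diverges. If $k$ has a finite positive limit, there are no covariates and an extreme-value condition holds, the limit is the unique solution of a fourth-order problem driven by a Poisson process, and it is not Gaussian. With a suitably reduced $k$, the Gaussian approximation allows arbitrary dependence between stations and finite-range dependence in time. For independent data and a stronger growth condition, the regression coefficients are asymptotically normal and independent of the field.

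## KEYWORDS

Extremal quantiles, Roughness penalties, Dependent spatio-temporal data, Bahadur representation

## 1. Introduction

This work concerns the distribution of penalised quantile estimators in the tails of space-time data. Air quality monitoring is a typical example. Di Battista et al. (2025) estimate the 99% quantile of nitrogen dioxide concentration in Lombardy from 1914 measurements. About nineteen of these are expected to exceed the quantile, and simultaneous measurements are exposed to the same weather. Their Proposition 4.1, which extends Castiglione et al. (2025), gives consistency and asymptotic normality for a fixed basis, a fixed level and independent observations. It leaves open how far into the tail, and under how much dependence, a normal approximation holds.

At fixed levels, Portnoy (1997) and Yoshida (2012) give local limit theorems for univariate penalised splines. Joint limits in partially linear models are due to Cheng and Shang (2015) for smooth likelihoods and to Chao et al. (2017) for series quantile regression. Kalogridis (2026) obtains convergence rates for general kernel penalties. Uniform Bahadur representations for spline-type sieves of dimension $d$ are proved by Cattaneo et al. (2025) and, for time series, by Luo and Zhou (2026). For quantiles they require $d^2$ and $d^3$, respectively, to be small relative to the sample size, up to logarithms. Deb et al. (2024) treat spatial dependence for a different nonparametric estimator.

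In the tails, Chernozhukov (2005) shows that linear regression quantiles have Gaussian limits at intermediate levels and Poisson-driven limits at extreme levels. Kernel and local linear versions are studied by Daouia et al. (2013) and Kurisu and Otsu (2023). The closest result with a roughness penalty is Yoshida (2019), who proves normality at intermediate levels for univariate penalised splines and heavy tails. Unlike a local fit, a roughness penalty couples all the smoothing windows, so the limit problem is infinite-dimensional and is posed on the whole space.

We analyse this problem for the undiscretised estimator of Di Battista et al. (2025), at interior points and under the regularity assumptions of Section 4. There are three main results.

- For independent data, we find the exact threshold for the Gaussian limit, at every sequence of levels. At a fixed level, it asks only that the effective dimension be of smaller order than the sample size, with no logarithmic factor.
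- At the threshold, for independent data without covariates and under an extreme-value condition, we identify the non-Gaussian limit for every extreme-value index.
- We extend the Gaussian approximation to arbitrary dependence between stations, with finite-range dependence in time.

We know of no earlier result of the first two kinds for a roughness-penalised quantile estimator.

Several ideas are borrowed. The equivalent kernel comes from Silverman (1984), and the decomposition of the covariates from Speckman (1988). The iteration of a Caccioppoli inequality is classical (Giaquinta 1983). The random partition into good cells is adapted from Armstrong and Dario (2018).

Section 2 recalls the model, and Section 3 rescales it. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2. Mathematical framework

Let $\mathcal D\subset\mathbb R^2$ be a bounded connected Lipschitz polygon, not necessarily convex. Data are collected at $n$ stations and $m$ times in $[0,T]$, and some may be missing. We number the observed pairs $z_i=(\mathbf p_i,t_i)$ by $i=1,\dots,\nu$, with responses $Y_i$ and covariates $\mathbf x_i\in\mathbb R^q$. Locations, covariates and missingness are deterministic. The model states that

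$$e_i=Y_i-\mathbf x_i^\top\beta_\alpha-f_\alpha(z_i)$$

has a density $\pi_i$ and a distribution function $F_i$ with $F_i(0)=\alpha$.

The level $\alpha$, the design and the distributions may all depend on $\nu$, and limits are taken as $\nu\to\infty$. Changing the sign of the response exchanges $\alpha$ and $1-\alpha$, so we take $\alpha\le1/2$. We write

$$\bar\alpha=\alpha(1-\alpha),\qquad \psi_i=\alpha-\mathbb 1(e_i\le0).$$

Positive constants $c,C$ do not depend on $\nu$.

### 2.1. Functional embedding

Let $V$ be the space of $f\in H^2(\mathcal D\times(0,T))$ with zero normal derivative on $\partial\mathcal D\times(0,T)$. We write $\Delta$ for the spatial Laplacian, and $\nabla,\nabla^2$ for the gradient and Hessian in all three variables. For $\theta=(\beta,f)$, put $\theta[i]=\mathbf x_i^\top\beta+f(z_i)$. The estimator $\hat\theta=(\hat\beta,\hat f)$ of $\theta_\alpha=(\beta_\alpha,f_\alpha)$ minimises over $\mathbb R^q\times V$ the functional

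$$J(\theta)=\frac1\nu\sum_i\rho_\alpha(Y_i-\theta[i])+\frac12P(f,f),\tag{1}$$

where $\rho_\alpha(y)=y\{\alpha-\mathbb 1(y<0)\}$ and

$$P(f,f')=\int_0^T\!\!\int_{\mathcal D}\big(\lambda_D\,\Delta f\,\Delta f'+\lambda_T\,\partial_t^2f\,\partial_t^2f'\big).$$

We also write $P(\theta,\theta')$ for $P(f,f')$.

### 2.2. Characterisation of the estimator

Under the assumptions below, the form

$$\langle\theta,\theta'\rangle=\frac1\nu\sum_i\pi_i(0)\,\theta[i]\,\theta'[i]+P(\theta,\theta')\tag{2}$$

makes $\mathbb R^q\times V$ a Hilbert space; see (A5). The functional $J$ is then convex, continuous and coercive, so it has a minimiser. Among the minimisers, we select the one with the smallest $\sum_i\theta[i]^2$. It is unique, because $P$ vanishes on the difference of two minimisers.

The optimality condition provides numbers $s_i\in[0,1]$, with $s_i=1$ if $Y_i<\hat\theta[i]$ and $s_i=0$ if $Y_i>\hat\theta[i]$, such that

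$$\nu P(\hat\theta,\theta)=\sum_i(\alpha-s_i)\,\theta[i]\qquad\text{for all }\theta.\tag{3}$$

## 3. Rescaling of the estimation problem

### 3.1. Smoothing windows

Let $\bar\pi=\bar\pi_\nu>0$ be the order of the densities at the quantile, and let $\Lambda=\Lambda_\nu\ge1$ measure the dependence. Both are specified in Section 4. Define

$$h=h_D=(\lambda_D/\bar\pi)^{1/4},\qquad h_T=(\lambda_T/\bar\pi)^{1/4},\qquad n_0=\nu h_D^2h_T,$$

$$k=\frac{\bar\alpha n_0}{\Lambda},\qquad \sigma=\frac{\bar\alpha}{\bar\pi},\qquad a=\frac{\sigma}{\sqrt k},\qquad \omega=\frac1{\Lambda\sqrt k},\qquad w_i=\frac{\pi_i(0)}{\bar\pi}.$$

Up to constants, $n_0$ is the number of observations in a window, and $k$ is the effective number of them beyond the quantile.

Fix an interior point $z_0=(\mathbf p_0,t_0)$. The coordinates $\zeta=((\mathbf p-\mathbf p_0)/h_D,(t-t_0)/h_T)$ map the space-time domain onto a set $\Omega$, and $z_i$ to $\zeta_i$. Unless stated otherwise, functions, derivatives and integrals now refer to $\zeta$. Set

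$$U=\frac{\hat f-f_\alpha}{a},\qquad b=\frac{\hat\beta-\beta_\alpha}{a},\qquad r_i=U(\zeta_i)+\mathbf x_i^\top b,$$

$$\xi_i=\omega\psi_i,\qquad \mu_i=\omega\{s_i-\mathbb 1(e_i\le0)\},$$

$$\mathcal E(u,\phi)=\int(\Delta u\,\Delta\phi+\partial_t^2u\,\partial_t^2\phi),\qquad L=\Delta^2+\partial_t^4.$$

Since $P=\bar\pi h_D^2h_T\,\mathcal E$, condition (3) becomes

$$\mathcal E(U+f_\alpha/a,\phi)=\sum_i(\xi_i-\mu_i)\{\phi(\zeta_i)+\mathbf x_i^\top b'\},\qquad\phi\in V,\ b'\in\mathbb R^q.\tag{4}$$

We extend $U$ continuously outside $\Omega$. Convergence of fields refers to $C(\mathbb R^3)$ with locally uniform convergence, so the extension is immaterial.

### 3.2. Cells

Fix a triangulation of $\mathcal D$. The cells of generation zero are the products of its triangles with $[0,T]$. Halving all edges splits each cell into eight children. We stop at a generation $j_*$ with $2^{-j_*}\asymp h$, whose cells are called *elementary*.

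A cell of generation $j$ has *size* $\ell=2^{j_*-j}$. In the coordinates $\zeta$, its diameter is of order $\ell$ and its volume of order $\ell^3$. Each observation is assigned to one elementary cell containing it, and to the ancestors of that cell. We then write $i\in Q$.

## 4. Asymptotic properties

**Assumption 1.** *For some $c_0>0$, all $i$ and all $|y|\le c_0\sigma$,*

$$c\bar\pi\le\pi_i(y)\le C\bar\pi,\qquad|\pi_i(y)-\pi_i(0)|\le C\bar\pi|y|/\sigma .$$

**Assumption 2.** *There is a graph on $\{1,\dots,\nu\}$ such that any two disjoint groups of errors with no edge between them are independent. For every $\ell\ge1$, each $i$ has at most $C\Lambda\ell^2$ neighbours $j$ with $|\zeta_j-\zeta_i|\le\ell$.*

The *independent case* means that there are no edges and $\Lambda=1$.

**Assumption 3.** *We have $h_D\asymp h_T\to0$ and $n_0\to\infty$, and the covariates are uniformly bounded. For each elementary cell $Q$, with centre $\zeta_Q$, the eigenvalues of*

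$$n_0^{-1}\sum_{i\in Q}\mathbf d_i\mathbf d_i^\top,\qquad \mathbf d_i=(1,\zeta_i-\zeta_Q,\mathbf x_i),$$

*lie in $[c,C]$. There are $\varrho_0,\varrho_1>0$ such that, for all $\phi\in C_c(\mathbb R^3)$,*

$$n_0^{-1}\sum_i\phi(\zeta_i)\to\varrho_0\int\phi,\qquad n_0^{-1}\sum_iw_i\phi(\zeta_i)\to\varrho_1\int\phi .$$

**Assumption 4.** *We have $\mathbf x_i=\mathbf g(z_i)+\tilde{\mathbf x}_i$, where the components of $\mathbf g$ belong to $V$ and are uniformly bounded in $C^2$ in the original coordinates, and*

$$\sum_{Q\text{ elementary}}\ \sup_{\|\phi\|_{H^2(Q)}\le1}\Big|\sum_{i\in Q}w_i\tilde{\mathbf x}_i\phi(\zeta_i)\Big|^2\le C\nu .$$

**Assumption 5.** *The field $f_\alpha$ belongs to $V$, and one of the following holds in the original coordinates.*

*(a) The second derivatives of $h^2f_\alpha/a$ are uniformly bounded and uniformly equicontinuous.*

*(b) We have $h^4\|f_\alpha\|_{C^4}=o(a)$. The normal derivative of $\Delta f_\alpha$ vanishes on $\partial\mathcal D$, and $\partial_t^2f_\alpha=\partial_t^3f_\alpha=0$ at $t=0,T$.*

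Assumption 1 lets the densities vanish as the level becomes extreme. Assumption 3 allows missing data, provided that every elementary cell remains informative. In Assumption 4, the sum has expectation $O(\nu)$ if the $w_i\tilde{\mathbf x}_i$ are generated as bounded, centred and uncorrelated vectors. Assumption 5 makes the bias of the field negligible.

### 4.1. The threshold for a Gaussian limit

Define the equivalent kernel and the linearised estimator by

$$K(\zeta)=\frac1{(2\pi)^3}\int_{\mathbb R^3}\frac{\cos(\zeta\cdot v)}{\varrho_1+(v_1^2+v_2^2)^2+v_3^4}\,dv,\qquad U^0(\zeta)=\sum_i\xi_iK(\zeta-\zeta_i).$$

Let $U_\infty$ be the centred stationary Gaussian field with covariance function $\varrho_0\,K*K$.

**Proposition 4.1.** *Suppose that Assumptions 1–5 hold.*

*(i) If $k\to\infty$, then $b=o_p(1)$ and, for every $R$,*

$$\sup_{|\zeta|\le R}|U(\zeta)-U^0(\zeta)|=o_p(1).$$

*The sequence $U$ is tight, and all its subsequential limits are centred Gaussian fields. If the covariance function of $U^0$ converges pointwise, then $U$ converges in law to the field with the limiting covariance.*

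*(ii) Along a subsequence on which $k$ is bounded, $U$ cannot converge in law to a stationary Gaussian field with a non-zero spectral density.*

*(iii) In the independent case, $U\xrightarrow{d}U_\infty$ if and only if*

$$\nu\,\alpha(1-\alpha)\,h_D^2h_T\to\infty .$$

*Under this condition,*

$$\bar\pi\sqrt{\frac{\nu h_D^2h_T}{\alpha(1-\alpha)}}\,\{\hat f(z_0)-f_\alpha(z_0)\}\xrightarrow{d}N\Big(0,\ \frac{\Gamma(1/4)^2}{128\,\pi^{3/2}}\,\frac{\varrho_0}{\varrho_1^{5/4}}\Big).$$

The proof is in Appendix A.4.

### 4.2. The limit at the threshold

For $\gamma\in\mathbb R$, let $y^*=1/\gamma$ if $\gamma>0$, and $y^*=\infty$ otherwise. For $y<y^*$, put $G(y)=(1-\gamma y)_+^{-1/\gamma}$, read as $e^y$ when $\gamma=0$. Given $\kappa>0$, let $N$ be a Poisson process on $\mathbb R^3\times(-\infty,y^*)$ with intensity $\kappa\varrho_0\,d\zeta\,dG(y)$. For continuous $u$, define the measures

$$N_u^{<}=\sum_{(\zeta,y)\in N}\mathbb 1\{y<u(\zeta)\}\delta_\zeta,\qquad N_u^{\le}=\sum_{(\zeta,y)\in N}\mathbb 1\{y\le u(\zeta)\}\delta_\zeta .$$

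Let $B_R$ be the ball of radius $R$ about the origin. We call $u\in H^2_{\rm loc}(\mathbb R^3)$ *admissible* if

$$\sup_{R\ge1}R^{-13/4}E_R(u)<\infty,\qquad E_R(u)=\int_{B_R}\big(|u|+|\nabla^2u|^2\big).$$

The limit problem is to find an admissible $u\le y^*$ such that $\mathsf m=\kappa(\varrho_0-Lu)$ is a locally finite measure with

$$\mathsf m\ge N_u^{<}\ \text{ on }\mathbb R^3,\qquad\mathsf m\le N_u^{\le}\ \text{ on }\{u<y^*\}.\tag{5}$$

**Proposition 4.2.** *Suppose that Assumptions 1, 3 and 5 hold in the independent case, with $q=0$ and $k\to\kappa\in(0,\infty)$. Suppose that, for each $y<y^*$,*

$$F_i(\sigma y)/\alpha\to G(y),\tag{6}$$

*uniformly over the $i$ with $\zeta_i$ in any bounded set. Then (5) has almost surely exactly one solution $\mathcal U$, and*

$$(\hat f-f_\alpha)/\sigma\xrightarrow{d}\mathcal U .$$

*The field $\mathcal U$ is stationary and not Gaussian, and $\mathcal U(0)$ is non-degenerate. If $\gamma>0$, the variable $\mathcal U(0)$ is itself not normal.*

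The proof is in Appendix A.5.

### 4.3. Regression coefficients and discretised estimators

For the coefficients we use an auxiliary expansion, which also applies after discretisation. In the next statement only, $V$ may be replaced by any finite-dimensional space, depending on $\nu$, and $P$ by any positive semidefinite symmetric form. We suppose that (2) is a Hilbert inner product and that $\theta_\alpha$ belongs to the parameter space. Write $\theta[i]=\langle\mathbf c_i,\theta\rangle$, choose $d\ge\max(1,\bar\pi\max_i\|\mathbf c_i\|^2)$, and put $\delta^2=\bar\alpha d/(\nu\bar\pi)$.

**Proposition 4.3.** *Suppose that the errors are independent and satisfy Assumption 1. Suppose that $d^2=o(\nu\bar\alpha)$ and that the functional $P(\theta_\alpha,\cdot)$ has norm $O(\delta)$. Then $\|\hat\theta-\theta_\alpha\|=O_p(\delta)$. Moreover, for any deterministic sequence of directions $\vartheta$, with $v_i=\vartheta[i]$,*

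$$\nu\langle\hat\theta-\theta_\alpha,\vartheta\rangle=\sum_iv_i\psi_i-\nu P(\theta_\alpha,\vartheta)+o_p\Big(\big(\bar\alpha\sum_iv_i^2\big)^{1/2}\Big)+O_p\big(d\max_i|v_i|\big).$$

The proof is in Appendix A.6. In the setting of Di Battista et al. (2025), $\alpha$ is fixed and $d=O(1)$. The expansion and Lindeberg's theorem then give the normal limit derived in the proof of their Proposition 4.1. Assumption 1 supplies the Taylor expansion used in that proof.

We return to the undiscretised estimator. Put $\Sigma_0=\nu^{-1}\sum_i\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top$ and $\Sigma_1=\nu^{-1}\sum_i\pi_i(0)\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top$.

**Proposition 4.4.** *Suppose that Assumptions 1–5 hold in the independent case, and that $\nu\bar\alpha h^6\to\infty$. Then*

$$\Big(\sqrt{\nu/\bar\alpha}\ \Sigma_0^{-1/2}\{\Sigma_1(\hat\beta-\beta_\alpha)-P(f_\alpha,\mathbf g)\},\ U\Big)\xrightarrow{d}(\mathbf Z,U_\infty),$$

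*where $\mathbf Z\sim N_q(0,I)$ is independent of $U_\infty$.*

The proof is in Appendix A.7.

## 5. Examples

Throughout this section, Assumptions 3 and 4 are in force.

### 5.1. Fixed levels

Let the data be independent, with $\alpha$ and $f_\alpha\in V$ fixed, and let Assumption 1 hold with $\bar\pi=1$. If $f_\alpha$ is $C^2$ up to the boundary and $h\asymp\nu^{-1/7}$, the field has a centred normal limit at rate $\nu^{2/7}$, and the coefficients at rate $\nu^{1/2}$.

The choice $\lambda_D\asymp\lambda_T\asymp\nu^{-1/2}$ of Di Battista et al. (2025) is covered when $f_\alpha\in C^4$ satisfies the boundary conditions in Assumption 5(b). The coefficients keep the rate $\nu^{1/2}$, while the undiscretised field has rate $\nu^{5/16}$.

### 5.2. Extreme levels

Let $Y_i=\mathbf x_i^\top\beta+f(z_i)+s(z_i)\varepsilon_i$, with $s$ continuous and positive on the closed domain. Let the $\varepsilon_i$ have distribution function $\Phi$ and a density $\varphi$ that is positive and differentiable in the interior of its support, an interval. Suppose that $\Phi(1-\Phi)|\varphi'|/\varphi^2$ is bounded, as in Csörgő and Révész (1978).

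The derivative of $\log\varphi(\Phi^{-1}(u))$ is then $O(1/\{u(1-u)\})$. Hence $\varphi\circ\Phi^{-1}$ varies by a bounded factor on $|u-\alpha|\le\bar\alpha/2$. Assumption 1 follows for every sequence of levels, with $\bar\pi=\varphi(\Phi^{-1}(\alpha))/s(z_0)$. Normal and Student errors satisfy this condition. They also satisfy (6), with $\gamma=0$ and with $\gamma$ the reciprocal of the degrees of freedom, respectively.

### 5.3. Dependent stations

Suppose that $nh_D^2\to\infty$, and that each disc of radius $\ell h_D$, $\ell\ge1$, contains at most $Cnh_D^2\ell^2$ stations. Suppose also that groups of errors separated by a fixed number of time steps are independent. Whatever the dependence between stations, Assumption 2 holds with $\Lambda=nh_D^2$. For complete data, this gives $k=\bar\alpha mh_T$. Under Assumptions 1 and 5, Proposition 4.1(i) therefore applies as soon as the expected number of tail observations at one station in one time window diverges. If the actual dependence is much weaker, this normalisation can give a zero limit.

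## 6. Discussion

Under our assumptions, the normal approximation of the quantile field depends on the number of tail observations per window, and a large total sample does not replace it.

Several questions remain open. Propositions 4.1, 4.2 and 4.4 concern the undiscretised estimator; for finite elements we prove only Proposition 4.3. The limits are local, so they do not give confidence bands over the whole domain. The Poisson-driven limit is proved without covariates, and normality of the coefficients only under independence. Boundary points, unobserved regions of fixed size and data-driven smoothing parameters are not covered.

## Appendix A. Proofs

We write $\|\cdot\|_Q$ for the norm of $L^2(Q)$, and $|(\phi,b')|_Q=\sup_Q|\phi|+|b'|$. Note that $|\Omega|\asymp h^{-3}$ and $\nu\asymp n_0|\Omega|$.

### A.1. Analytic preliminaries

We first show that

$$\|\nabla^2\phi\|_\Omega^2\le C\,\mathcal E(\phi,\phi),\qquad\phi\in V.\tag{A1}$$

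Since $h_D\asymp h_T$, it suffices to work on the original domain. A function $u\in H^2(\mathcal D)$ with zero normal derivative satisfies $\|u\|_{H^2}\le C(\|\Delta u\|+\|u\|)$ (Grisvard 1985, Section 4.3.1). If $u$ has mean zero, Green's formula and Poincaré's inequality give $\|u\|\le C\|\Delta u\|$.

Subtract from $\phi$ its spatial mean, whose Hessian is controlled by $\partial_t^2\phi$. The remainder is then controlled in $L^2(0,T;H^2)\cap H^2(0,T;L^2)$. Extension to $\mathbb R^3$ and Plancherel's identity control its mixed derivatives. This proves (A1).

Assumption 5 gives

$$|\mathcal E(f_\alpha/a,\phi)|\le C\int|\nabla^2\phi|+o(1)\int|\phi|\quad(\phi\in V),\qquad\mathcal E(f_\alpha/a,\phi)\to0\quad(\phi\in C_c^\infty(\mathbb R^3)).\tag{A2}$$

In case (a), the second derivatives of $f_\alpha/a$ are bounded and asymptotically constant on bounded sets, while $\int\Delta\phi=\int\partial_t^2\phi=0$ for test functions. In case (b), integration by parts gives $\int\phi\,Lf_\alpha/a$, and $Lf_\alpha/a\to0$ uniformly.

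Let $Q$ be a cell of size $\ell$. By the Sobolev and Poincaré inequalities on a reference prism, each $\phi\in H^2(Q)$ has an affine approximation $\phi_Q$ with

$$\sup_Q|\phi-\phi_Q|\le C\ell^{1/2}\|\nabla^2\phi\|_Q,\qquad\sup_Q|\phi|\le C\big(\ell^{-3/2}\|\phi\|_Q+\ell^{1/2}\|\nabla^2\phi\|_Q\big).\tag{A3}$$

On elementary cells, we also have $\|\phi\|_{H^2(Q)}\le C(\int_Q|\phi|+\|\nabla^2\phi\|_Q)$.

Sum Assumption 3 over the elementary subcells of $Q$. It follows that $Q$ contains at most $Cn_0\ell^3$ observations and that, for affine $\phi$,

$$\sum_{i\in Q}|\phi(\zeta_i)+\mathbf x_i^\top b'|^j\ge cn_0\ell^3|(\phi,b')|_Q^j,\qquad j=1,2.\tag{A4}$$

The case $j=1$ follows from $j=2$, because $|\phi(\zeta_i)+\mathbf x_i^\top b'|\le C|(\phi,b')|_Q$. Combining (A1) with (A3) and (A4) on elementary cells gives

$$\langle\theta,\theta\rangle\ge c\bar\pi h^3\big(\|f\|^2_{H^2(\Omega)}+|\Omega||\beta|^2\big).\tag{A5}$$

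Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $B_R$ and supported in $B_{2R}$, with $|\nabla^j\chi|\le CR^{-j}$ for $j\le4$.

**Lemma A.1.** *For every $\varepsilon>0$ and $u\in H^2(B_{2R})$,*

$$\mathcal E(u,\chi^4u)\ge c\|\nabla^2(\chi^4u)\|^2-\varepsilon\|\nabla^2u\|_{B_{2R}}^2-C_\varepsilon R^{-7}\Big(\int_{B_{2R}}|u|\Big)^2,$$

*where $c$ does not depend on $\varepsilon$.*

*Proof.* Put

$$X^2=\int\chi^4\{(\Delta u)^2+(\partial_t^2u)^2\},\qquad Y=R^{-2}\|u\|_{B_{2R}},\qquad Z=R^{-1}\|\chi\nabla u\|.$$

Integrating $\int\chi^2|\nabla u|^2$ by parts gives $Z^2\le CY(X+Z)$. Hence $Z\le\eta X+C_\eta Y$ for every $\eta>0$. Leibniz's rule gives

$$|\nabla^2(\chi^4u)-\chi^4\nabla^2u|\le C\chi^2\big(R^{-1}\chi|\nabla u|+R^{-2}|u|\big).$$

Therefore $\mathcal E(u,\chi^4u)\ge X^2-CX(Y+Z)\ge X^2/2-CY^2$. By Plancherel's identity,

$$\|\nabla^2(\chi^4u)\|^2\le2\mathcal E(\chi^4u,\chi^4u)\le C(X^2+Y^2).$$

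Finally, Ehrling's inequality on a fixed ball, after scaling, gives $Y^2\le\varepsilon\|\nabla^2u\|^2_{B_{2R}}+C_\varepsilon R^{-7}(\int_{B_{2R}}|u|)^2$. ∎

### A.2. Estimates on cells

In this subsection and the next, Assumptions 1–5 hold and $k\ge k_0>0$.

**Lemma A.2.** *Let $Q$ have size $\ell$. Let $Z_i$ be indicators determined by $e_i$, with $\mathbb EZ_i\le p\bar\alpha$ and $p\le C$. For deterministic vectors $v_i$ in the unit ball of a Hilbert space,*

$$\Big(\mathbb E\Big\|\omega\sum_{i\in Q}(Z_i-\mathbb EZ_i)v_i\Big\|^{10}\Big)^{1/10}\le C\ell^{5/2}p^{1/10}.$$

*Proof.* For independent centred vectors in a Hilbert space, Rosenthal's inequality bounds the $L^{10}$ norm of $\sum X_i$ by

$$C\Big\{\big(\sum\mathbb E\|X_i\|^2\big)^{1/2}+\big(\sum\mathbb E\|X_i\|^{10}\big)^{1/10}\Big\};$$

see Ledoux and Talagrand (1991, Chapter 6). Greedy colouring splits the observations in $Q$ into at most $C\Lambda\ell^2$ classes, each consisting of independent errors. Moreover, $\sum_{i\in Q}\mathbb EZ_i\le C\Lambda kp\ell^3$. Apply Rosenthal's inequality in each class, and sum over the classes using Hölder's inequality. The resulting bound is

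$$C\omega\Lambda\{\ell^{5/2}(kp)^{1/2}+\ell^{21/10}(kp)^{1/10}\}.$$

The claim follows from $\omega\Lambda=k^{-1/2}$. ∎

**Lemma A.3.** *Let $k\to\infty$, fix $M$, and let $v_i$ be bounded deterministic numbers. There are variables $X_Q$ with $\max_Q\mathbb EX_Q\to0$ such that, on every elementary cell with $\|U\|_{H^2(Q)}+|b|\le M$,*

$$\Big|\sum_{i\in Q}v_i(\mu_i-w_ir_i/n_0)\Big|\le X_Q .$$

*Proof.* Put $\mu_i(y)=\omega\{\mathbb 1(e_i\le ay)-\mathbb 1(e_i\le0)\}$. For bounded $y$, Assumption 1 gives $\mathbb E\mu_i(y)=\{w_iy+O(k^{-1/2})\}/n_0$. By Lemma A.2 with $p=Ck^{-1/2}$, centred sums over $Q$ of such terms, with bounded deterministic arguments and weights, tend to zero uniformly in $L^1$.

Let $X_Q$ be the supremum of the displayed expression over all $(U,b)$ in the given ball and all compatible $s_i$. Fix $\eta>0$. The embedding $H^2(Q)\subset C(\bar Q)$ is compact. Hence every possible vector $(r_i)$ is at maximum distance less than $\eta$ from one of a bounded number of deterministic vectors $(r_i')$. Then $\mu_i(r_i'-\eta)\le\mu_i\le\mu_i(r_i'+\eta)$, so $\limsup\max_Q\mathbb EX_Q\le C\eta$. Let $\eta\to0$. ∎

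Put $\tau=\min(1,c_0\sqrt{k_0})$ and

$$m_i^+=\omega\mathbb 1(0<e_i<a\tau),\qquad m_i^-=\omega\mathbb 1(-a\tau<e_i\le0),\qquad m_i=m_i^++m_i^-.$$

Then $\mathbb Em_i^\pm\asymp1/n_0$. For a vector $y$, let $T_Q(y)=\sum_{i\in Q}(m_i^+y_i^++m_i^-y_i^-)$, where $y_i^\pm$ are the positive and negative parts.

We call a cell *good* if $\sum_{i\in Q}m_i\le C\ell^3$ and if, for all $\phi\in H^2(Q)$ and $b'\in\mathbb R^q$, the vector $y_i=\phi(\zeta_i)+\mathbf x_i^\top b'$ satisfies

$$T_Q(y)-2\Big|\sum_{i\in Q}\xi_iy_i\Big|\ge c\ell^3|(\phi,b')|_Q-C\ell^{7/2}\|\nabla^2\phi\|_Q.\tag{A6}$$

**Lemma A.4.** *The constants in this definition can be chosen so that a cell of size $\ell$ is good with probability at least $1-C\ell^{-5}$.*

*Proof.* By Lemma A.2, each sum used below deviates from its mean by more than $\varepsilon\ell^3$ with probability at most $C_\varepsilon\ell^{-5}$. This gives the bound on $\sum m_i$. Under that bound, $T_Q$ is $C\ell^3$-Lipschitz in the maximum norm.

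For affine $\phi$ with $|(\phi,b')|_Q=1$, inequality (A4) gives $\mathbb ET_Q(y)\ge c_1\ell^3$. These pairs form a sphere in dimension $q+4$. Require $T_Q\ge c_1\ell^3/2$ on a sufficiently fine net of bounded cardinality. The Lipschitz bound, positive homogeneity and (A3) then give, for all $(\phi,b')$,

$$T_Q(y)\ge\tfrac14c_1\ell^3|(\phi,b')|_Q-C\ell^{7/2}\|\nabla^2\phi\|_Q .$$

By (A3), the maps $(\phi,b')\mapsto y_i$ are uniformly bounded for the Hilbert norm

$$\big(\ell^{-3}\|\phi\|_Q^2+\ell\|\nabla^2\phi\|_Q^2+|b'|^2\big)^{1/2}.$$

Apply Lemma A.2 in the dual space. Outside an event of probability $C\ell^{-5}$,

$$\Big|\sum_{i\in Q}\xi_iy_i\Big|\le\tfrac1{16}c_1\ell^3\big(|(\phi,b')|_Q+\ell^{1/2}\|\nabla^2\phi\|_Q\big).$$

The two bounds give (A6). ∎

With probability tending to one, all cells of generation zero are good. On this event, we construct a partition $\mathcal P$ of $\Omega$ by repeatedly splitting any non-elementary cell whose eight children are all good. Off this event, set $\mathcal P=\emptyset$.

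Every cell of $\mathcal P$ is good, and it is either elementary or has a bad child. A given cell of size $\ell$ therefore belongs to $\mathcal P$ with probability at most $C\ell^{-5}$.

Let $Z=\sum_{Q\in\mathcal P}\ell_Q^7$, and let $Z(R)$ be the same sum over the cells meeting $B_{2R}$. Then

$$\mathbb EZ\le C|\Omega|,\qquad\mathbb P\{Z(R)>R^{13/4}\}\le CR^{-1/4}\quad(R\ge1).\tag{A7}$$

Indeed, there are $O(|\Omega|\ell^{-3})$ cells of size $\ell$, and $\ell^{-3}\ell^7\ell^{-5}$ is summable over dyadic $\ell$. In the same way, cells of size at most $R$ contribute $O(R^3)$ to $\mathbb EZ(R)$. A larger cell occurs in $Z(R)$ with probability $O(R^{-5})$. Markov's inequality completes the argument.

### A.3. Energy estimates

**Lemma A.5.** *We have*

$$\|\nabla^2U\|_\Omega^2+\int_\Omega|U|+|\Omega||b|+\sum_i\mu_ir_i=O_p(|\Omega|).\tag{A8}$$

*If $k\to\infty$, then $b=o_p(1)$.*

*Proof.* By the definition of $s_i$, we have $\mu_ir_i\ge0$ and $\mu_ir_i\ge m_i^+r_i^++m_i^-r_i^--\tau m_i$. Taking $(\phi,b')=(U,b)$ in (4) gives

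$$\mathcal E(U,U)+\frac12\sum_i\mu_ir_i+\frac12\sum_i(\mu_i-2\xi_i)r_i=-\mathcal E(f_\alpha/a,U).$$

Sum (A6) over $\mathcal P$. The third term is then at least

$$c\Big(\int_\Omega|U|+|\Omega||b|\Big)-CZ^{1/2}\|\nabla^2U\|_\Omega-C|\Omega|.$$

By (A1), (A2) and Young's inequality, the left side of (A8) is at most $C(Z+|\Omega|)$. Now (A7) gives (A8).

Let $k\to\infty$. Taking $\phi=-\mathbf g^\top b'$ in (4) gives

$$\sum_i\mu_i\tilde{\mathbf x}_i=\sum_i\xi_i\tilde{\mathbf x}_i+\mathcal E(U+f_\alpha/a,\mathbf g)=o_p(|\Omega|).\tag{A9}$$

Here we used Lemma A.2 on the cells of generation zero, together with (A2), (A8) and $|\nabla^2\mathbf g|\le Ch^2$.

Work on the event that the left side of (A8) is at most $A|\Omega|$, with $A\ge1$. Call an elementary cell *regular* if $\|U\|_{H^2(Q)}+|b|\le M$. At most $CA|\Omega|/M$ cells are irregular.

We first bound $\sum|\mu_i|$ over the irregular cells. By (A8), the terms with $|r_i|>\sqrt M$ contribute at most $A|\Omega|/\sqrt M$. In a cell $Q$, the other terms contribute at most

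$$H_Q=\omega\sum_{i\in Q}\mathbb 1(|e_i|\le a\sqrt M).$$

We have $\mathbb EH_Q\le C\sqrt M$, and Lemma A.2 gives $\sum_Q|H_Q-\mathbb EH_Q|=o_p(|\Omega|)$. The irregular cells thus contribute at most $CA|\Omega|/\sqrt M+o_p(|\Omega|)$.

On the regular cells, apply Lemma A.3 and write $r_i=(U+\mathbf g^\top b)(\zeta_i)+\tilde{\mathbf x}_i^\top b$. By Assumption 4, the first summand contributes at most $CMn_0^{-1}(\nu|\Omega|)^{1/2}=o(|\Omega|)$. Hence (A9) yields

$$\Big|n_0^{-1}\sum_{Q\text{ regular}}\sum_{i\in Q}w_i\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top b\Big|\le CA|\Omega|/\sqrt M+o_p(|\Omega|).$$

The function $\mathbf g$ oscillates by $O(h)$ on an elementary cell. Assumption 3 therefore gives

$$\sum_{i\in Q}\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top\ge cn_0I.\tag{A10}$$

For large $M$, at least half of the cells are regular, so $|b|\le CA/\sqrt M+o_p(1)$. Let $M\to\infty$ and then $A\to\infty$. ∎

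**Lemma A.6.** *Suppose that $k\to\infty$ or $q=0$. Let $R_*$ be the largest power of two with $B_{R_*}\subset\Omega$. Then*

$$\sup_{1\le R\le R_*}R^{-13/4}E_R(U)=O_p(1).$$

*Consequently $U$ is tight, and its subsequential limits are almost surely admissible.*

*Proof.* By Lemma A.5, we may assume that $\max_i|\mathbf x_i^\top b|\le\tau$. Let $1\le R\le R_*/2$, and put $\phi=\chi^4U$ and $\phi_i=\phi(\zeta_i)$. We claim that, almost surely,

$$\mu_i\phi_i\ge m_i^+\phi_i^++m_i^-\phi_i^--3\tau m_i .$$

If $|\phi_i|\ge2\tau$, then $r_i$ has the sign of $\phi_i$ and $|r_i|\ge\tau$, which gives the claim. Otherwise, the right side is at most $-\tau m_i$. The left side can be negative only if $r_i$ and $U(\zeta_i)$ have opposite signs. Both are then smaller than $\tau$ in absolute value, so $|\mu_i\phi_i|\le\tau m_i$. This proves the claim.

Sum (A6) over the cells of $\mathcal P$ meeting $B_{2R}$. We obtain

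$$\sum_i(\mu_i-\xi_i)\phi_i\ge c\int|\phi|-CZ(R)^{1/2}\|\nabla^2\phi\|-CZ(R).$$

Insert this in (4), with $b'=0$. Then (A2), Lemma A.1 with small $\varepsilon$, and Young's inequality give

$$E_R(U)\le2^{-6}E_{2R}(U)+C_1R^{-7}E_{2R}(U)^2+C_1\{Z(R)+R^3\}.\tag{A11}$$

Put $A=\max(1,6C_1)$, and take $R_0$ so large that $2^{13/2}C_1AR_0^{-15/4}\le1/3$. Since $R_*^3\asymp|\Omega|$, Lemma A.5 gives $E_{R_*}(U)\le AR_*^{13/4}$ with probability tending to one. By (A7), we have $Z(R)\le R^{13/4}$ for all dyadic $R\ge R_0$, outside an event of probability $CR_0^{-1/4}$.

On these events, if $R\ge R_0$ is dyadic and $E_{2R}(U)\le A(2R)^{13/4}$, each of the three terms on the right of (A11) is at most $AR^{13/4}/3$. Downward induction gives $E_R(U)\le AR^{13/4}$ for all dyadic $R\in[R_0,R_*]$. The stated bound follows, because $E_R$ increases with $R$ and $R_0$ can be arbitrarily large.

Tightness follows from the compact embedding $H^2(B_R)\subset C(\bar B_R)$. Limits are admissible because $E_R$ is lower semicontinuous under locally uniform convergence. ∎

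### A.4. Proof of Proposition 4.1

*(i)* Lemma A.5 gives $b=o_p(1)$. Let $\phi\in C_c^\infty(\mathbb R^3)$. The convergence in Assumption 3 is uniform over bounded equicontinuous families with a common compact support. Lemmas A.3 and A.6 therefore give $\sum_i\mu_i\phi(\zeta_i)=\varrho_1\int U\phi+o_p(1)$. By (4) and (A2),

$$\int U\,(L+\varrho_1)\phi=\sum_i\xi_i\phi(\zeta_i)+o_p(1).$$

The field $U^0$ satisfies the same identity with no remainder.

Every derivative of the Fourier transform of $K$ is $O((1+|v|)^{-4})$. Thus the product of $K$ with any polynomial belongs to $H^2(\mathbb R^3)$. For any unit ball $B$, Lemma A.2 and the triangle inequality over elementary cells give

$$\big(\mathbb E\|U^0\|_{H^2(B)}^{10}\big)^{1/10}\le C\sum_Q\max_{i\in Q}\|K(\cdot-\zeta_i)\|_{H^2(B)}\le C.\tag{A12}$$

Hence $\mathbb EE_R(U^0)\le CR^3$. Summing over dyadic $R$ shows that $U^0$ also satisfies the conclusions of Lemma A.6.

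Every subsequential limit $u$ of $U-U^0$ is therefore a tempered distribution with $(L+\varrho_1)u=0$. The symbol of $L+\varrho_1$ is bounded below by $\varrho_1$, so $u=0$. This proves the representation.

A linear combination of values of $U^0$ has the form $\sum_i\xi_i\phi(\zeta_i)$, with $\phi$ bounded and rapidly decreasing. As in (A12), the terms with $|\zeta_i|>R$ contribute an amount that tends to zero in $L^{10}$ as $R\to\infty$, uniformly in $\nu$.

For the remaining terms, we use the following bound (Ross 2011, Section 3.2). Suppose that centred variables $X_i$ have a dependency graph of degree less than $D$, and that their sum has variance $s^2$. The Wasserstein distance between $s^{-1}\sum X_i$ and $N(0,1)$ is then at most

$$Cs^{-3}D^2\sum\mathbb E|X_i|^3+Cs^{-2}\Big(D^3\sum\mathbb EX_i^4\Big)^{1/2}.$$

For fixed $R$, we have $D=O(\Lambda)$ and $\sum\mathbb E|X_i|^j=O(n_0\bar\alpha\omega^j)$. The bound is thus $O(k^{-1/2})$ when $s$ stays away from zero. When $s\to0$, the limit is zero. All subsequential limits are therefore centred Gaussian, and (A12) ensures that covariances converge along the subsequence.

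*(ii)* Take a non-zero test function $\phi\ge0$. Since $s_i\ge0$, equations (4) and (A2) give the deterministic bound

$$\int U\,L\phi\le\omega\alpha\sum_i\phi(\zeta_i)+o(1)\le C\sqrt k+o(1).$$

If $k$ is bounded, this functional of any limit field is bounded above. For a stationary Gaussian field with a non-zero spectral density, it is normal with positive variance, because the Fourier transform of $L\phi$ is non-zero almost everywhere. These two facts are incompatible.

*(iii)* In the independent case,

$$\operatorname{Cov}\{U^0(\zeta),U^0(\zeta')\}=n_0^{-1}\sum_iK(\zeta-\zeta_i)K(\zeta'-\zeta_i)\to\varrho_0\,K*K(\zeta-\zeta').$$

The equivalence follows from (i) and (ii). By Plancherel's identity and integration in $(v_1,v_2)$,

$$\int K^2=\frac{\varrho_1^{-5/4}}{8\pi^3}\cdot\frac{\pi^2}4\int_{\mathbb R}\frac{dv}{(1+v^4)^{3/2}}=\frac{\Gamma(1/4)^2}{128\,\pi^{3/2}}\,\varrho_1^{-5/4}.\qquad∎$$

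### A.5. Proof of Proposition 4.2

*Step 1: subsequential limits solve (5).* Since $n_0\to\infty$, we have $\alpha\to0$ and $\alpha n_0\to\kappa$. Put

$$u_\nu=U/\sqrt k,\qquad N_\nu=\sum_i\delta_{(\zeta_i,e_i/\sigma)},\qquad\mathsf m_\nu=\sum_is_i\delta_{\zeta_i}.$$

On $\mathbb R^3\times[-\infty,y^*)$, the points of $N_\nu$ are independent and individually negligible. By (6) and Assumption 3, its mean measure converges to the intensity of $N$. The Poisson limit theorem for null arrays gives $N_\nu\xrightarrow{d}N$ in the vague topology (Kallenberg 2017, Chapter 4).

For test functions $\phi$, equations (4) and (A2) give

$$\int\phi\,d\mathsf m_\nu=\alpha\sum_i\phi(\zeta_i)-k\int u_\nu L\phi+o(1).$$

By Lemma A.6, the triple $(u_\nu,N_\nu,\mathsf m_\nu)$ is tight. Pass to a subsequence and to an almost surely convergent representation. In the limit, $u$ is admissible and $\mathsf m=\kappa(\varrho_0-Lu)$ is a locally finite non-negative measure.

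A point of $N$ strictly below the graph of $u$ is a limit of points with $s_i=1$. Hence $\mathsf m\ge N_u^<$. If $u>y^*$ on an open set, infinitely many points would lie below the graph over some ball, since $G(y^*-)=\infty$. Hence $u\le y^*$.

Over a compact subset of $\{u<y^*\}$, the points with $s_i>0$ eventually lie in a compact subset of $\mathbb R^3\times[-\infty,y^*)$. Their limits are points of $N$ on or below the graph of $u$. This gives the second inequality in (5).

*Step 2: two solutions differ by a constant.* Let $u_1,u_2$ be solutions, and put $w=u_1-u_2$. On $\{w>0\}$ we have $u_2<y^*$, so

$$\mathsf m_2\le N_{u_2}^\le\le N_{u_1}^<\le\mathsf m_1 .$$

By symmetry, $w(\mathsf m_1-\mathsf m_2)\ge0$ everywhere. The function $\chi^4w$ is a limit of test functions both in $H^2$ and uniformly. Therefore

$$\mathcal E(w,\chi^4w)=-\kappa^{-1}\int\chi^4w\,d(\mathsf m_1-\mathsf m_2)\le0 .$$

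Put $X(R)=\|\nabla^2w\|^2_{B_R}$. Lemma A.1 and admissibility give

$$X(R)\le2^{-4}X(2R)+C_wR^{-1/2}.$$

Since $X(R)=O(R^{13/4})$, iteration gives $X(R)\le2C_wR^{-1/2}$. As $X$ is non-decreasing, it vanishes, and $w$ is affine. A non-constant affine function has $\int_{B_R}|w|\asymp R^4$, so $w$ is constant. In particular, all solutions have the same measure $\mathsf m$.

This measure is not zero. Otherwise $Lu=\varrho_0$, and testing with $\chi$ would give $cR^3\le CR^{-4}\int_{B_{2R}}|u|$, contrary to admissibility.

*Step 3: the constant is zero.* Let $W(N)$ be the diameter of the set of values $u(0)$ of solutions, with $W=0$ if there is none. The pairs $(N,u)$ satisfying (5) form a Borel set, so $W$ is universally measurable. By Step 2, $W$ is invariant under translations of $\mathbb R^3$. The process $N$ is ergodic, so $W$ equals a constant $W_0\in[0,\infty]$ almost surely.

Suppose that $W_0>0$. Then some solution lies strictly below another, and hence below $y^*$ everywhere. By (5), the non-zero measure $\mathsf m$ has an atom at the location $\zeta'$ of a point $(\zeta',y')\in N$. Almost surely, no other point has this location, and $G(y')>0$. Every solution therefore satisfies $u(\zeta')\ge y'$.

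The infimum $u_-$ of all solutions is thus finite and continuous. The strip

$$\{(\zeta,y):u_-(\zeta)<y<u_-(\zeta)+W_0\}$$

lies below $y^*$. It has positive intensity, because $G$ is strictly increasing above $y'$.

Add to $N$ a point $(\zeta,y)$ of this strip with $\mathsf m\{\zeta\}=0$. An old solution with $u(\zeta)<y$ remains a solution. By Step 2, every new solution $u'$ has the same measure $\mathsf m$. Since $\mathsf m\{\zeta\}=0$, it satisfies $u'(\zeta)\le y$ and is also an old solution. Hence

$$W(N+\delta_{(\zeta,y)})\le y-u_-(\zeta)<W_0.$$

On the other hand, the Mecke equation (Last and Penrose 2017, Theorem 4.1) gives

$$\mathbb E\int\mathbb 1\{W(N+\delta_{(\zeta,y)})\ne W_0\}\,\kappa\varrho_0\,d\zeta\,dG(y)=\mathbb E\sum_{(\zeta,y)\in N}\mathbb 1\{W(N)\ne W_0\}=0.$$

This contradiction proves uniqueness. By Step 1, a solution $\mathcal U$ exists and every subsequential limit has its law. Convergence follows, and uniqueness also implies stationarity.

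*Step 4: the limit is not Gaussian.* Suppose that $\mathcal U$ is Gaussian, possibly degenerate. For a test function $\phi\ge0$, the variable $\int\phi\,d\mathsf m$ is normal and non-negative, hence constant. So $\mathsf m$ is deterministic. By stationarity and Step 2, it is a positive multiple of Lebesgue measure.

The second inequality in (5) then forces the open set $\{\mathcal U<y^*\}$ to be empty. This is impossible if $y^*=\infty$, and it contradicts the first inequality if $y^*<\infty$.

If $\mathcal U(0)$ were degenerate, stationarity would make $\mathcal U$ deterministic, which has just been excluded. If $\gamma>0$, then $\mathcal U(0)\le1/\gamma$, so it is not normal. ∎

### A.6. Proof of Proposition 4.3

Put $\eta=d/\sqrt{\nu\bar\alpha}\to0$. On the ball $\|\theta\|\le A\delta$, we have $|\theta[i]|\le A\eta\sigma$.

Suppose that $\varphi_i(e_i,\cdot)$ vanishes at zero and is $L_i(e_i)$-Lipschitz on this range. Symmetrisation and the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) give

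$$\mathbb E\sup_{\|\theta\|\le A\delta}\Big|\sum_i\{\varphi_i(e_i,\theta[i])-\mathbb E\varphi_i(e_i,\theta[i])\}\Big|\le4A\delta\Big(\frac d{\bar\pi}\sum_i\mathbb EL_i^2\Big)^{1/2}.\tag{A13}$$

*Step 1: the rate.* This step is standard; compare Kalogridis (2026). The identity of Knight (1998) reads

$$\rho_\alpha(e_i-y)-\rho_\alpha(e_i)=-\psi_iy+\int_0^y\{\mathbb 1(e_i\le u)-\mathbb 1(e_i\le0)\}\,du.$$

On the stated range, the integral has mean $\pi_i(0)y^2\{1/2+o(1)\}$ and Lipschitz constant $\mathbb 1(|e_i|\le A\eta\sigma)$. By (A13), the centred sum of these integrals is uniformly $o_p(\nu\delta^2)$. Moreover, $\mathbb E\|\nu^{-1}\sum\psi_i\mathbf c_i\|^2\le\delta^2$. On the sphere $\|\theta\|=A\delta$, therefore,

$$J(\theta_\alpha+\theta)-J(\theta_\alpha)\ge\{A^2/2-A\,O_p(1)-o_p(1)\}\delta^2,$$

where the $O_p(1)$ term does not depend on $A$. Convexity gives the rate.

Put $y_i=(\hat\theta-\theta_\alpha)[i]$, and let $\mathcal A$ be the event $\|\hat\theta-\theta_\alpha\|\le A\delta$. It suffices to bound the remainders on $\mathcal A$, for each fixed $A$.

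*Step 2: the set $I=\{i:e_i=y_i\}$ has $O_p(d)$ elements.* Projection onto the span of the $\mathbf c_i$ preserves the fitted values and reduces the penalty. So $\hat\theta$ lies in this span, and it is a semialgebraic function of $e=(e_i)$.

Outside a closed null set, the signs of the $e_i-y_i$ are locally constant and $\hat\theta$ is differentiable. We may also assume that the $\mathbf c_i$, $i\in I$, are linearly independent, since a linear relation among them confines $e$ to a hyperplane. The $s_i$ are then unique and differentiable.

By (3), the vector $(\alpha-s_i)_i$ is a subgradient of the convex function $e\mapsto\nu\min J$. Thus $s_i\in[0,1]$ is non-increasing in $e_i$. Integrating first in $e_i$ gives

$$\mathbb ES\le C\nu\bar\pi,\qquad S=-\sum_i\frac{\partial s_i}{\partial e_i}\,\mathbb 1(|e_i|\le c_0\sigma).$$

For $i\in I$, let $\theta^i=\partial\hat\theta/\partial e_i$. Then $\theta^i[j]=\mathbb 1(i=j)$ for $j\in I$. Differentiating (3) and evaluating at $\theta^i$ gives $\nu P(\theta^i,\theta^i)=-\partial s_i/\partial e_i$. Hence $\sum_{i\in I}P(\theta^i,\theta^i)\le S/\nu$ on $\mathcal A$, for large $\nu$.

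The first term of (2) defines an operator with eigenvalues in $[0,1]$ and trace at most $Cd$. Let $\Pi$ be its spectral projection for the eigenvalues above $1/2$. Then $\Pi$ has rank at most $Cd$, and $P(\theta,\theta)\ge\frac12\|\theta-\Pi\theta\|^2$.

The matrix $(\langle\mathbf c_j,\theta^i-\Pi\theta^i\rangle)_{i,j\in I}$ differs from the identity by a matrix of rank at most $Cd$. Its nuclear norm is therefore at least $|I|-Cd$. Bounding this norm by the product of two Hilbert–Schmidt norms gives

$$|I|-Cd\le(|I|d/\bar\pi)^{1/2}(2S/\nu)^{1/2}.$$

Thus $|I|=O_p(d)$.

*Step 3: conditional independence.* This step uses the exact-fit structure noted by Koenker and Bassett (1978). Fix a sign pattern of the $e_i-y_i$, with zero set $I$. In $J$, replace the loss terms outside $I$ by the corresponding linear branches. Up to a constant, the new objective depends only on $e_I$. Let $\theta^*(e_I)$ be its selected minimiser, when it exists.

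The two objectives agree near any parameter having this pattern. By convexity, being the selected minimiser is a local property. So $\hat\theta$ has the pattern if and only if $\theta^*(e_I)$ exists and has it, and in that case the two coincide.

Given $e_I$, this event restricts each remaining $e_i$ separately to a half-line. Conditionally on the pattern and on $e_I$, the remaining errors are therefore independent. Their laws are the original ones, conditioned on the prescribed side of $y_i$.

*Step 4: the expansion.* By (2) and (3),

$$\nu\langle\hat\theta-\theta_\alpha,\vartheta\rangle=\sum_iv_i\psi_i-\nu P(\theta_\alpha,\vartheta)-\sum_iv_i\{s_i-\mathbb 1(e_i\le0)-\pi_i(0)y_i\}.$$

Put $D_i(y)=F_i(y)-\alpha$ and

$$H_i(y)=D_i(y)^+\frac{\mathbb 1(e_i\le0)}\alpha-D_i(y)^-\frac{\mathbb 1(e_i>0)}{1-\alpha},\qquad X_i=s_i-\mathbb 1(e_i\le0)-H_i(y_i).$$

The expression in braces is the sum of $X_i$, $(H_i-D_i)(y_i)$ and $D_i(y_i)-\pi_i(0)y_i$. We bound the three contributions in turn.

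For $i\notin I$, Step 3 shows that the $X_i$ are conditionally independent and centred. The conditional variance of $X_i$ is:

- $D_i(y_i)/\alpha$, if $y_i>0$ and $e_i<y_i$;
- $|D_i(y_i)|/(1-\alpha)$, if $y_i<0$ and $e_i>y_i$;
- zero otherwise.

The event $\mathcal A$ is determined by the conditioning variables. On it, this variance is at most $CA\eta\{\mathbb 1(e_i\le c_0\sigma)+\bar\alpha\}$, which has mean $O(\eta\bar\alpha)$. These indices thus contribute $o_p((\bar\alpha\sum v_i^2)^{1/2})$. For $i\in I$ we have $|X_i|\le2$, so Step 2 gives a contribution $O_p(d\max|v_i|)$.

Next,

$$H_i-D_i=-\psi_i\{D_i^+/\alpha+D_i^-/(1-\alpha)\}.$$

At each fixed argument this is centred, and its Lipschitz constant is at most $C|\psi_i|/\sigma$. By (A13), it contributes $O_p(\eta(\bar\alpha\sum v_i^2)^{1/2})$.

Finally, Assumption 1 gives

$$\sum_i|D_i(y_i)-\pi_i(0)y_i|\le C\frac{\bar\pi}\sigma\sum_iy_i^2\le CA^2\frac{\nu\delta^2}\sigma=CA^2d .\qquad∎$$

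### A.7. Proof of Proposition 4.4

By (A5) and the Sobolev inequality, we may take $d=Ch^{-3}$ in Proposition 4.3. Then $d^2=o(\nu\bar\alpha)$ and $\delta^2\asymp\bar\pi a^2$. By (A2) and (A5),

$$|P(\theta_\alpha,\theta)|\le C\bar\pi h^3a|\Omega|^{1/2}\|f\|_{H^2(\Omega)}\le C\delta\|\theta\|.$$

So Proposition 4.3 applies. Its rate, together with (A5), gives $\|U\|_{H^2(\Omega)}=O_p(h^{-3/2})$ and $b=O_p(1)$.

Take $\vartheta=(\mathbf u,-\mathbf g^\top\mathbf u)$ for a fixed $\mathbf u\in\mathbb R^q$, so that $v_i=\tilde{\mathbf x}_i^\top\mathbf u$. Then $\langle\hat\theta-\theta_\alpha,\vartheta\rangle$ is the scalar product of $\mathbf u$ with

$$\Sigma_1(\hat\beta-\beta_\alpha)+\frac{\bar\pi a}\nu\sum_iw_i\tilde{\mathbf x}_i(U+\mathbf g^\top b)(\zeta_i)-\bar\pi h_D^2h_T\,a\,\mathcal E(U,\mathbf g).$$

Here $\bar\pi a=(\bar\alpha/n_0)^{1/2}$. By Assumption 4, the second term is $O_p((\bar\alpha/\nu)^{1/2}(\nu h^6)^{-1/2})$. Since $|\nabla^2\mathbf g|\le Ch^2$, the third is $O_p((\bar\alpha/\nu)^{1/2}h^{1/2})$. Proposition 4.3 therefore gives

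$$\sqrt{\nu/\bar\alpha}\,\{\Sigma_1(\hat\beta-\beta_\alpha)-P(f_\alpha,\mathbf g)\}=(\nu\bar\alpha)^{-1/2}\sum_i\tilde{\mathbf x}_i\psi_i+o_p(1).$$

The sum on the right has covariance $\Sigma_0$, whose eigenvalues lie in $[c,C]$ by (A10). Its covariance with $U^0(\zeta)$ is bounded by

$$C(\nu n_0)^{-1/2}\sum_i|K(\zeta-\zeta_i)|=O(h^{3/2}).$$

Both statistics are sums of independent centred terms that tend to zero uniformly, since $k\to\infty$. Lindeberg's theorem and Proposition 4.1(i) give the joint limit. ∎
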